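# Inverse Probability Weighting with a Small Target Sample: Sharp Limits for Sandwich, Convex and Curved Confidence Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thomas et al. (2026) reweight a biased sample of size $n$ using a classifier trained against an unbiased sample of size $m$. Their theory leaves open the case $m/n\to0$. We determine how small a confidence region can be in that case. We assume a correctly specified logistic classifier with $p$ features, a smooth $d$-dimensional parameter, an unknown source distribution and moment conditions, with $p$ and $d$ fixed. Suppose that $p<d$ and that the parameter traces a regular curved surface as the classifier coefficients vary. Then the sandwich ellipsoid, including its term for weight estimation, is valid if and only if $n=o(m^2)$, and its coverage tends to zero when $n/m^2\to\infty$. A curved credible region remains valid and has the locally minimax volume, of order $m^{-p/2}n^{-(d-p)/2}$. No valid convex region attains this order when $n/m^2\to\infty$, and we find the optimal convex shape up to constant factors. For one feature and a nonzero Wronskian, convex regions have effective data size at most of order $m^{(d+1)/2}$, however large the source sample is. In that setting we find the exact constant when $n/m^d\to\infty$, and show that recovering the optimal order of volume takes order $1+(n/m^2)^{1/4}$ convex pieces.

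**Keywords:** Generalised Bayes; Inverse Probability Weighting; Density Ratio Model; Confidence Region; Lower Bound.

## 1 Introduction

In this article we study the limits of the post-Bayesian form of Inverse Probability Weighting (IPW) proposed by Thomas et al. (2026). The analyst holds a "Big N" sample of size $n$ from a biased source $G$ and a "Small N" sample of size $m$ from the target $Q$. A classifier estimates the density ratio, and the ratio weights the source likelihood. Their Theorem 4 gives a sandwich covariance when $n/m$ stays bounded. They note that $m/n\to0$, the regime that motivates the method, needs its own analysis.

We give that analysis for confidence regions, assuming a correctly specified logistic classifier. Each value $\gamma$ of the classifier coefficients defines a reweighted population, and hence a parameter value $\theta(\gamma)$. The source sample locates the surface $\gamma\mapsto\theta(\gamma)$ to within $n^{-1/2}$. The target sample locates the true point on the surface to within $m^{-1/2}$. Over that distance, a curved surface leaves its tangent plane by about $1/m$. Once $1/m$ greatly exceeds $n^{-1/2}$, the plausible parameters form a thin bent tube. A convex region must then either miss most of the tube or be much larger than it.

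We turn this picture into lower bounds for all valid regions, convex regions and unions of convex regions, and we construct regions that attain them. The convex bounds apply directly to IPW posteriors. With a log-concave likelihood and prior, their highest posterior density regions are convex for any nonnegative weights. No change of classifier, clipping, tempering, learning rate or affine correction can therefore beat these bounds while keeping valid coverage.

## 2 Background

A correctly specified logistic classifier is the two-sample density ratio model of Qin (1998). Owen (2007) and Wang (2020) studied the classifier under extreme class imbalance, and Zhang and Chen (2023) studied first-order efficiency when one sample is much larger.

Two recent papers are closest to ours. Chen (2026) shows that a full-likelihood method, based on a parametric model for the target, estimates some parameters at the rate of the large sample. The IPW estimator considered there is limited to the rate of the small one. Ma, Zhuang and Liu (2026, Section 5.3) consider a scalar entropic transport cost under the density ratio model. They show that its rate depends on whether the tilt matters to first order, and they find two error terms that balance at $m\asymp\sqrt n$. We treat vector parameters and all orders of degeneracy, and we prove lower bounds over all valid procedures.

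It is classical that curvature harms linearised confidence regions (Beale, 1960; Bates and Watts, 1980). Antoine and Renault (2012) use a condition analogous to $n=o(m^2)$ for inference with several rates of convergence. Andrews and Mikusheva (2016) base inference on the distance to a curved manifold. Our curved region is of that minimum-distance type. It is also a credible region for a Gaussian version of the cut posterior (Plummer, 2015; Pompe and Jacob, 2021).

The proofs use Pratt's (1961) identity between volume and false coverage, the classical minimaxity argument for Gaussian confidence balls, and the volume of the moment space found by Karlin and Shapley (1953). We do not know of earlier versions of the bounds for convex regions in Theorems 3–5, which are the main contribution.

Section 3 defines the procedures, and Section 4 states the theorems. Section 5 works through examples, and Sections 6 and 7 discuss and conclude. The appendices contain the formal assumptions and the proofs.

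## 3 Methods

### 3.1 Ratio Estimation

Fix features $\phi(x)\in\mathbb R^p$, and write $G_\gamma(dx)\propto e^{\gamma^\top\phi(x)}G(dx)$. We observe independent samples $X_1,\dots,X_n\sim G$ and $X'_1,\dots,X'_m\sim Q=G_{\gamma_0}$. Both $G$ and $\gamma_0$ are unknown. Put $r=dQ/dG$ and $\Sigma=\mathrm{Cov}_Q(\phi)$.

Let $\hat\gamma$ be the slope in a logistic regression of the sample label on $(1,\phi)$, fitted once to the pooled data. Let $\hat\Sigma$ be the sample covariance of $\phi(X'_i)$.

### 3.2 Generalised Bayes and Two Regions

Let $\ell_\theta$, $\theta\in\mathbb R^d$, be a log-likelihood with score $s_\theta$ and negative Hessian $H_\theta$. It need not be correctly specified. The target $\theta^\star$ solves $\mathbb E_Q s_\theta=0$. Define $\theta(\gamma)=\theta_G(\gamma)$ and $\hat\theta(\gamma)$ as the roots near $\theta^\star$ of
$$
\mathbb E_G\big[e^{\gamma^\top\phi}s_\theta\big]=0
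\qquad\text{and}\qquad
\sum_{i=1}^n e^{\gamma^\top\phi(X_i)}s_\theta(X_i)=0 .
$$
These are the global maximisers whenever the log-likelihood is concave in some parametrisation. The IPW estimate is $\hat\theta(\hat\gamma)$. Put
$$
I=\mathbb E_QH_{\theta^\star},\qquad J=\mathbb E_G[r^2s_{\theta^\star}s_{\theta^\star}^\top],\qquad V=I^{-1}JI^{-1},\qquad D=\theta'(\gamma_0)=I^{-1}\mathbb E_Q[s_{\theta^\star}\phi^\top].
$$
Let $\hat V$ be the usual weighted plug-in estimate of $V$, and let $\hat D=\hat\theta'(\hat\gamma)$.

The **sandwich ellipsoid** is
$$
S_m(t)=\Big\{\theta:\ (\theta-\hat\theta(\hat\gamma))^\top\big(\hat V/n+\hat D\hat\Sigma^{-1}\hat D^\top/m\big)^{-1}(\theta-\hat\theta(\hat\gamma))\le t\Big\}.
$$
It uses the covariance in Theorem 4 of Thomas et al. (2026), with their $c$ set to $n/m$. The **curved region** is
$$
R_m(t)=\Big\{\hat\theta\big(\hat\gamma+u/\sqrt m\big)+v/\sqrt n:\ u^\top\hat\Sigma u+v^\top\hat V^{-1}v\le t\Big\}. \tag{1}
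$$
Linearising $\hat\theta(\cdot)$ at $\hat\gamma$ in (1) gives exactly $S_m(t)$.

Let $\Pi_{\rm cut}$ be the law of the point in (1) when $u\sim\mathcal N(0,\hat\Sigma^{-1})$ and $v\sim\mathcal N(0,\hat V)$ independently. This posterior draws the classifier coefficients, refits with the resulting weights, and adds the fixed-weight sandwich noise.

### 3.3 Honesty and Effective Data Size

Fix $\alpha\in(0,1)$. Let $t_k$ be the $(1-\alpha)$-quantile of $\chi^2_k$, and let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$.

A sequence $(G_m,\gamma_m)$ is **admissible** if $\|dG_m/dG-1\|_\infty\to0$ and $\gamma_m\to\gamma_0$. Along it, the source is $G_m$, the target is $Q_m=(G_m)_{\gamma_m}$, and the true parameter is $\theta^\star_m=\theta_{G_m}(\gamma_m)$. A region $C_m$ is **honest** if
$$
\liminf_m\mathbb P(\theta_m^\star\in C_m)\ge1-\alpha
$$
along every admissible sequence. We write $\mathbb P_0$ for probability under the fixed pair $(G,\gamma_0)$.

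A region has **effective data size** of order $N$ if its volume is of order $N^{-d/2}$, as it would be with $N$ unbiased observations. The Kish statistic used by Thomas et al. (2026) is always of order $n$ in our setting.

### 3.4 Orders of Contact

Let $E_k\subseteq\mathbb R^d$ be the span of the partial derivatives of $\theta(\cdot)$ at $\gamma_0$ of orders $1,\dots,k$. Define
$$
k_j=\min\{k:\dim E_k\ge j\}\in\{1,2,\dots,\infty\},\qquad j=1,\dots,d.
$$
The surface is **regular** if $\operatorname{rank}D=p<d$. A regular surface is **curved** if $k_{p+1}=2$, meaning that some second derivative leaves the tangent space.

When $p=1$, define the Wronskian
$$
W=\det\big(\theta'(\gamma_0),\dots,\theta^{(d)}(\gamma_0)\big).
$$
Then $W\ne0$ if and only if $k_j=j$ for every $j$.

## 4 Theoretical Properties

All results use Assumptions 1–3 of Appendix A. These require a correct classifier, fixed $p$ and $d$, nonsingular $\Sigma$, $I$ and $J$, and smoothness and moment bounds. They also require $m\to\infty$ and $m/n\to0$. There is no upper limit on the growth of $n$.

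**Theorem 1 (Range of the sandwich correction).** *Assume 1–3, and let the surface be regular and curved. Suppose $\sqrt n/m\to\lambda\in[0,\infty]$. Along every admissible sequence, the coverage of $S_m(t_d)$ tends to a limit $\pi(\lambda)$. The function $\pi$ is strictly decreasing, with $\pi(0)=1-\alpha$ and $\pi(\infty)=0$. In particular, $S_m(t_d)$ is honest if and only if $n=o(m^2)$.*

*Proof sketch.* Normal to the estimated tangent plane, the ellipsoid has thickness $n^{-1/2}$, whereas the true parameter is displaced by a quadratic term of size $1/m$. Appendix C gives the proof and a formula for $\pi$.

The next result shows that the curved region repairs coverage with the least possible volume.

**Theorem 2 (Smallest honest region).** *Assume 1–3, and let the surface be regular. Put*
$$
v_m=\omega_d\,t_d^{d/2}\left(\frac{\det V\,\det(D^\top V^{-1}D)}{\det\Sigma}\right)^{1/2}m^{-p/2}\,n^{-(d-p)/2}.
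$$

1. *Along every admissible sequence, the coverage of $R_m(t_d)$ tends to $1-\alpha$. Moreover, $\Pi_{\rm cut}(R_m(t_d))\to1-\alpha$ and $\operatorname{vol}R_m(t_d)/v_m\to1$ in probability.*
2. *For every honest $C_m$ and $\eta>0$, some admissible sequence has $\liminf_m\mathbb E\operatorname{vol}(C_m)/v_m\ge1-\eta$.*

*Proof sketch.* In coordinates that straighten the surface, the problem becomes a $d$-dimensional Gaussian location problem and $R_m$ becomes a ball. The proof is in Appendix D.

For convex regions, choose a basis $e_1,\dots,e_d$ whose first $\dim E_k$ vectors span $E_k$ for every $k$. With the convention $m^{-\infty}=0$, put
$$
\varepsilon_j=m^{-k_j/2}+n^{-1/2},\qquad \mathcal B_m=\Big\{\sum_jx_je_j:\ |x_j|\le\varepsilon_j\Big\}.
$$

**Theorem 3 (Optimal convex shape).** *Assume 1–3. If some $k_j$ is infinite, assume also that $\theta(\cdot)$ is real analytic at $\gamma_0$.*

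1. *For every $\eta>0$ there is $c>0$ such that every honest convex $C_m$ satisfies*
$$
\liminf_m\ \mathbb P_0\big(C_m\text{ contains a translate of }c\,\mathcal B_m\big)\ge1-\alpha-\eta .
$$
2. *The convex hull of $R_m(t_{p+d})$ is honest. Under $\mathbb P_0$, it lies in $\theta^\star+O_{\mathbb P}(1)\,\mathcal B_m$.*

*Proof sketch.* An honest region must cover a fixed fraction of the alternatives that cannot be distinguished from the truth. After rescaling by $\mathcal B_m$, no such fraction can lie close to a hyperplane. The proof is in Appendix E.

**Remark 1 (Consequences).** The lower bound holds at the true distribution itself and needs no rank condition. The region attaining it does not use the orders $k_j$.

The optimal convex volume has order $\prod_j\varepsilon_j$. On a regular curved surface, this exceeds $v_m$ by a factor of order at least $\sqrt n/m$.

Applying the theorem to slabs gives the optimal length of an honest interval for a contrast $a^\top\theta$. It has order $m^{-k/2}+n^{-1/2}$, where $k$ is the order of the first nonzero derivative of $a^\top\theta(\cdot)$ at $\gamma_0$.

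With one selection variable, the limiting convex problem has an exact solution.

**Theorem 4 (Exact convex constant).** *Assume 1–3, with $p=1$, $d\ge2$ and $W\ne0$. Put*
$$
v^{\rm cvx}_m=|W|\left(2\sqrt{\frac{t_1}{m\Sigma}}\right)^{d(d+1)/2}\ \prod_{j=1}^d\frac{(j-1)!^2}{j!\,(2j-1)!}.
$$

1. *For every honest convex $C_m$ and $\eta>0$, some admissible sequence with $G_m=G$ has $\liminf_m\mathbb E\operatorname{vol}(C_m)/v_m^{\rm cvx}\ge1-\eta$. This holds even if $G$ is known.*
2. *Suppose $n/m^d\to\infty$. Take the convex hull of $\{\hat\theta(\gamma):m\hat\Sigma(\gamma-\hat\gamma)^2\le t_1\}$ and enlarge it by a ball of radius $(nm^d)^{-1/4}$. This region is honest, and its volume is $(1+o_{\mathbb P}(1))v_m^{\rm cvx}$ along every admissible sequence.*

*Proof sketch.* The rescaled curve converges to $(h,h^2,\dots,h^d)$. Among sets of $h$ with a given length, an interval minimises the volume of the convex hull of the image. The proof is in Appendix F.

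**Remark 2 (Expectation and probability).** The lower bounds in Theorems 2 and 4 also rule out a smaller constant holding with probability tending to one along all admissible sequences. To see this, replace the region by the empty set whenever it exceeds the smaller bound.

The last result interpolates between convex and unrestricted regions.

**Theorem 5 (Unions of convex sets).** *Assume 1–3, with $p=1$, $d\ge2$ and $W\ne0$. For any sequence of integers $K=K_m\ge1$, put*
$$
v_m(K)=m^{-1/2}\prod_{j=2}^d\Big\{(K\sqrt m)^{-j}+n^{-1/2}\Big\}.
$$

1. *For every $\eta>0$ there is $c>0$ such that every honest union $C_m$ of at most $K$ convex sets satisfies*
$$
\liminf_m\mathbb P_0\big(\operatorname{vol}C_m\ge c\,v_m(K)\big)\ge1-\alpha-\eta.
$$
2. *Some honest union of at most $K$ convex sets has volume $O_{\mathbb P}(v_m(K))$.*

*Hence the optimal order $m^{-1/2}n^{-(d-1)/2}$ is attainable if and only if $K\gtrsim(n/m^2)^{1/4}$.*

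*Proof sketch.* The upper bound cuts the tube into $K$ equal parts. The lower bound must allow pieces that overlap or join distant parts of the tube. We bound each piece's volume in terms of its length along the tangent, and then select disjoint pieces. The proof is in Appendix G.

## 5 Results

The examples below are analytic calculations, and each satisfies Assumptions 2 and 3.

### 5.1 Gaussian Model

Take the model $\mathcal N(\mu,\sigma^2)$, with $\theta=(\mu,\sigma^2)$ and $\phi(x)=x$. Suppose $Q$ has a density and $\mathbb E_G[r^2e^{\delta|X|}]<\infty$ for some $\delta>0$. In terms of the cumulants $\kappa_j$ of $Q$,
$$
\theta^\star=(\kappa_1,\kappa_2),\qquad\theta'=(\kappa_2,\kappa_3),\qquad\theta''=(\kappa_3,\kappa_4),\qquad W=\kappa_2\kappa_4-\kappa_3^2 .
$$
If $Q$ is exponential with rate 1 and $G$ is exponential with rate below 2, then $W=2$. All five theorems apply.

No fixed reparametrisation removes the curvature for all targets. After a smooth invertible change of coordinates, $W$ is still an affine function of $\kappa_4$ with nonzero slope, given $\kappa_1,\kappa_2,\kappa_3$.

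If $Q$ is Gaussian, then $\sigma^2(\gamma)$ is constant, so $k_1=1$ and $k_2=\infty$. By Lemma 1 below, the IPW estimate of $\sigma^2$ converges at rate $n^{-1/2}$. This is the gain that Chen (2026) obtains by full likelihood. The IPW objective in that paper also contains the unweighted target log-likelihood, which prevents the gain.

### 5.2 Logistic Regression with Selection on Age

Consider a simple analogue of the registry example of Thomas et al. (2026). A binary outcome $Y$ is regressed on a binary biomarker $Z$, all four cells have positive probability, and $\phi$ is a bounded, nonconstant age variable. The fitted log odds in group $Z=z$ equal
$$
\log\mathbb E_G[e^{\gamma\phi};\,Z=z,Y=1]-\log\mathbb E_G[e^{\gamma\phi};\,Z=z,Y=0].
$$
Within group $z$ under $Q$, let $a_z$ and $b_z$ be the differences between cases and non-cases in the mean and the variance of age. Differentiating twice gives $W=a_0b_1-a_1b_0$.

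When $W\neq0$ and $n/m^2\to\infty$, the sandwich ellipse for the intercept and slope has coverage tending to zero. The minimax convex area is asymptotically $\frac{|W|}{12}\big(2\sqrt{t_1/(m\Sigma)}\big)^3$.

### 5.3 Categorical Model

Let $\theta=(q_1,\dots,q_d)$, where $q_0,\dots,q_d>0$ are the target probabilities of age groups with scores $\phi=a_0<\dots<a_d$. The Wronskian of the functions $e^{\gamma a_j}$ gives
$$
|W|=\prod_{j=0}^dq_j\prod_{i<j}(a_j-a_i)>0 .
$$
Thus the hypotheses of Theorems 4 and 5 hold in every dimension $d\ge2$. Table 1 lists the resulting effective data sizes.

| Measure or class of honest regions | Order of effective data size |
|---|---|
| Kish statistic | $n$ |
| All regions | $m^{1/d}n^{1-1/d}$ |
| Convex regions | $\prod_{j=1}^d\min(m^j,n)^{1/d}$ |
| Convex regions, $n\ge m^d$ | $m^{(d+1)/2}$ |

*Table 1: Effective data sizes when $p=1$, $d\ge2$ and $W\ne0$.*

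## 6 Discussion

The curvature effects concern joint inference and contrasts whose first derivative in $\gamma$ vanishes. A coefficient with a nonzero derivative has the ordinary rate $m^{-1/2}$. If the classifier is rich enough that $\operatorname{rank}D=d$, every $k_j$ equals one, and the source sample gives convex regions no gain in rate.

The gains in rate rely on a correct classifier. The lower bounds in Theorems 2, 3 and 5 rely on leaving $G$ locally unrestricted. Assuming that the statistical model for $Q$ is correct, as in Chen (2026), can allow smaller regions. We have not treated growing dimension, or exact convex constants when $p>1$ or $n=O(m^d)$.

## 7 Conclusion

With a correct logistic classifier and a regular curved surface, the sandwich ellipsoid from the theory of Thomas et al. (2026) remains valid exactly as long as $n=o(m^2)$. When $n/m^2\to\infty$, every honest convex region has suboptimal order of volume. Refitting across plausible classifier coefficients gives a curved credible region with nominal asymptotic coverage and locally minimax volume.

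## Appendix A: Setup and Assumptions

Write $P_n$ for the empirical measure of the source sample and $|T|$ for Lebesgue measure. Regions are jointly measurable in the data and the parameter. Our regions are empty when an estimator is undefined, an event whose probability tends to zero. Constants may depend on $(G,\gamma_0,\phi,\ell)$, $\alpha$ and $\eta$, but not on $m$, $n$ or $K$.

**Assumption 1 (Sampling).** The target is $Q=G_{\gamma_0}$, and the samples are as in Section 3.1. The dimensions $p,d$ are fixed, $m\to\infty$, and $m/n\to0$.

**Assumption 2 (Nonsingularity).** We have $\mathbb E_Qs_{\theta^\star}=0$, and $\Sigma$, $I$ and $J$ are positive definite.

**Assumption 3 (Smoothness and moments).** The map $\theta\mapsto\ell_\theta(x)$ is infinitely differentiable on a ball $N$ around $\theta^\star$. For some $\delta_0>0$ and every $k\ge1$,
$$
\mathbb E_G\Big[r^2e^{\delta_0\|\phi\|}\big(1+\sup_{\theta\in N}\|\nabla^k_\theta\ell_\theta\|^2\big)\Big]<\infty .
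$$

For a regular surface we use **normalised coordinates**. These come from linear changes of $\gamma$ and $\theta$ after which $\Sigma=\mathrm{Id}$, $V=\mathrm{Id}$ and $D=\binom{D_1}{0}$, with $D_1$ invertible. The regions $S_m$ and $R_m$ are equivariant under these changes, and $v_m$ transforms as a volume. For $v\in\mathbb R^d$, let $v_\parallel$ be its first $p$ coordinates and $v_\perp$ the rest.

## Appendix B: Three Lemmas

Along an admissible sequence, put $\xi_m=\sqrt m(\gamma_m-\hat\gamma)$ and $\zeta_m=\sqrt n\{\theta_m^\star-\hat\theta(\gamma_m)\}$. By definition,
$$
\theta^\star_m=\hat\theta(\hat\gamma+\xi_m/\sqrt m)+\zeta_m/\sqrt n. \tag{2}
$$

**Lemma 1.** *There is a ball $U$ around $\gamma_0$ such that the following hold along every admissible sequence.*

1. *For every $k$, $\|\hat\theta-\theta_{G_m}\|_{C^k(U)}=O_{\mathbb P}(n^{-1/2})$ and $\|\theta_{G_m}-\theta_G\|_{C^k(U)}\to0$.*
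2. *$(\xi_m,\zeta_m)$ converges in distribution to $\mathcal N(0,\Sigma^{-1})\otimes\mathcal N(0,V)$.*
3. *$\hat\Sigma\to\Sigma$ and $\hat V\to V$ in probability.*

*Proof.* Put $\Psi_P(\gamma,\theta)=P[e^{\gamma^\top\phi}s_\theta]$. For $\|\gamma-\gamma_0\|\le\delta_0/4$ and $\theta\in N$, every derivative of the integrand has an envelope in $L^2(G)$, by Assumption 3. Also $G_m\le2G$ eventually.

Hence $\Psi_{G_m}\to\Psi_G$ in every $C^k$ norm. Every $L^2$ Sobolev norm of $\Psi_{P_n}-\Psi_{G_m}$ has expected square $O(1/n)$, by Fubini's theorem. Sobolev embedding then gives $\|\Psi_{P_n}-\Psi_{G_m}\|_{C^k}=O_{\mathbb P}(n^{-1/2})$.

The matrix $\partial_\theta\Psi_G(\gamma_0,\theta^\star)$ is a negative multiple of $I$. By the implicit function theorem, any $\Psi$ close enough to $\Psi_G$ in $C^1$ has a unique root near $\theta^\star$ for each $\gamma$ in a fixed ball $U$. The root is Lipschitz in $\Psi$. Its derivatives are smooth functions of the derivatives of $\Psi$ at the root. This proves part 1.

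A Taylor expansion of the estimating equation gives
$$
\zeta_m=-\sqrt n\,(P_n-G_m)\psi+o_{\mathbb P}(1),\qquad\psi=I^{-1}rs_{\theta^\star},\qquad\mathbb E_G\psi\psi^\top=V. \tag{3}
$$

For the classifier, put $\tilde\phi=(1,\phi)$ and $\tau=m/n$, and parametrise the odds as $\tau e^{\beta^\top\tilde\phi}$. The true value $\beta_m$ satisfies $e^{\beta_m^\top\tilde\phi}=r_m:=dQ_m/dG_m$. At $\beta_m$, the gradient of the log-likelihood divided by $m$ is
$$
\frac1m\sum_{i=1}^m\frac{\tilde\phi}{1+\tau r_m}(X'_i)-\frac1n\sum_{i=1}^n\frac{r_m\tilde\phi}{1+\tau r_m}(X_i).
$$
The two terms have the same mean. After centring, the second is $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(m^{-1/2})$. By dominated convergence of variances, the centred first term is $m^{-1}\sum_i\{\tilde\phi(X_i')-Q_m\tilde\phi\}+o_{\mathbb P}(m^{-1/2})$.

The negative Hessian divided by $m$ is
$$
\frac1n\sum\frac{\tilde\phi\tilde\phi^\top e^{\beta^\top\tilde\phi}}{(1+\tau e^{\beta^\top\tilde\phi})^2},
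$$
summed over both samples. The target part tends to zero in mean, by dominated convergence. The source part tends to $\mathbb E_Q\tilde\phi\tilde\phi^\top$ in probability. Both limits are uniform on shrinking neighbourhoods of $\beta_m$.

The log-likelihood is concave, so its maximiser is asymptotically that of its quadratic expansion. The slope block of $(\mathbb E_Q\tilde\phi\tilde\phi^\top)^{-1}$ is $\Sigma^{-1}$. Therefore
$$
\xi_m=-\Sigma^{-1}m^{-1/2}\sum_{i=1}^m\{\phi(X'_i)-Q_m\phi\}+o_{\mathbb P}(1). \tag{4}
$$
The leading terms in (3) and (4) use different samples, so the Lindeberg theorem gives part 2. Part 3 follows from consistency and the law of large numbers, with the same envelopes. ∎

**Local alternatives.** Approximate $V^{-1}\psi$ in $L^2(G)$ by a bounded centred function $\tilde f$, and set $f=(\mathbb E_G\tilde f\psi^\top)^{-1}\tilde f$. Then $\mathbb E_G\psi f^\top=\mathrm{Id}$, and $F=\mathbb E_Gff^\top$ can be made arbitrarily close to $V^{-1}$.

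For small $e\in\mathbb R^d$, put $G^e=(1+e^\top f)G$ and $\Phi(\gamma,e)=\theta_{G^e}(\gamma)$. By the implicit function theorem, $\Phi$ is smooth, with $\partial_\gamma\Phi=D$ and $\partial_e\Phi=\mathrm{Id}$ at $(\gamma_0,0)$. Uniformly for bounded $(h,z)$,
$$
\Theta_m(h,z):=\Phi\big(\gamma_0+h/\sqrt m,\,z/\sqrt n\big)=\theta(\gamma_0+h/\sqrt m)+n^{-1/2}\{z+o(1)\}. \tag{5}
$$

Let $\mathbb P_{h,z}$ be the law of the data under $(G^{z/\sqrt n},\gamma_0+h/\sqrt m)$. Any bounded sequence of values $(h,z)$ gives an admissible sequence.

The parameter $z$ multiplies the target density by $1+O(n^{-1/2})$. It therefore changes the law of the whole target sample by $O(\sqrt{m/n})$ in total variation. Up to this vanishing error,
$$
\mathbb P_{h,z}=(G^{z/\sqrt n})^{\otimes n}\otimes(G_{\gamma_0+h/\sqrt m})^{\otimes m}.
$$
This is a product of two smooth parametric experiments. It is locally asymptotically normal (LAN) with information $\operatorname{diag}(\Sigma,F)$ for $(h,z)$ (van der Vaart, 1998, Theorem 7.2).

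**Lemma 2.** *For every $\eta>0$ there is $\delta\in(0,1/2]$ with the following property. Let $C_m$ be honest, and let $\rho_m$ be the fraction of $[-\delta,\delta]^{p+d}$ that $\Theta_m$ maps into $C_m$. Then*
$$
\liminf_m\mathbb P_0(\rho_m\ge\eta/2)\ge1-\alpha-\eta .
$$

*Proof.* By LAN, we can choose $\delta$ so that the limiting total variation distance between $\mathbb P_{h,z}$ and $\mathbb P_0$ is at most $\eta/2$ at every point of the cube. Honesty then gives
$$
\liminf_m\mathbb P_0(\Theta_m(h,z)\in C_m)\ge1-\alpha-\eta/2.
$$
By Fatou's lemma, the same bound holds for $\liminf_m\mathbb E_0\rho_m$. Finally, $\mathbb E_0\rho_m\le\mathbb P_0(\rho_m\ge\eta/2)+\eta/2$. ∎

The last lemma is the local form of the classical minimax property of Gaussian confidence balls.

**Lemma 3.** *Let $(\mathbb P_{m,a})_{a\in\mathbb R^k}$ be LAN with positive definite information $\mathcal I$. Suppose random sets $T_m$ satisfy $\liminf_m\mathbb P_{m,a}(a\in T_m)\ge1-\alpha$ for every $a$. For every $\eta>0$, there are a bounded set $B$ and points $a_m\in B$ with*
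$$
\liminf_m\mathbb E_{m,a_m}|T_m\cap B|\ge(1-\eta)\,\omega_kt_k^{k/2}(\det\mathcal I)^{-1/2}.
$$

*Proof.* By a linear change, take $\mathcal I=\mathrm{Id}$. Let $B_L$ be the centred ball of radius $L$, and put
$$
\Lambda_L(x)=\int_{B_L}e^{u^\top x-\|u\|^2/2}\,du,\qquad c_L=\mathbb E\big[\Lambda_L(Z);\ \|Z\|^2\le t_k\big],
$$
where $Z$ is standard normal. The function $\Lambda_L$ is radial and increasing in $\|x\|$. By monotone convergence, $c_L\to\omega_kt_k^{k/2}$ as $L\to\infty$.

Fix $b$. Under $\mathbb P_{m,b}$, the log-likelihood ratio of $\mathbb P_{m,b+u}$ is $u^\top Z_m-\|u\|^2/2+o_{\mathbb P}(1)$, with $Z_m$ asymptotically standard normal. Every subsequence has a further subsequence along which $(Z_m,\mathbf 1\{b\in T_m\})$ converges in distribution to some $(Z,\chi)$, with $\mathbb E\chi\ge1-\alpha$. Along it, Fatou's lemma gives
$$
\liminf\int_{B_L}\mathbb P_{m,b+u}(b\in T_m)\,du\ge\mathbb E[\chi\Lambda_L(Z)]\ge c_L .
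$$
The second inequality is the Neyman–Pearson lemma. The bound $c_L$ therefore holds along the full sequence.

For $R>L$, Fubini's theorem gives
$$
\int_{B_R}\mathbb E_{m,a}|T_m\cap B_R|\,da\ \ge\int_{B_{R-L}}\int_{B_L}\mathbb P_{m,b+u}(b\in T_m)\,du\,db .
$$
By Fatou's lemma, the average of $\mathbb E_{m,a}|T_m\cap B_R|$ over $a\in B_R$ has lower limit at least $(1-L/R)^kc_L$. Take $L$ and then $R$ large, and choose $a_m$ where the expectation is at least its average. ∎

## Appendix C: Range of the sandwich correction: Proof of Theorem 1

Use normalised coordinates, and write $\|x\|_M^2=x^\top Mx$. By (2), Taylor's theorem and Lemma 1,
$$
\theta_m^\star-\hat\theta(\hat\gamma)=\frac{\hat D\xi_m}{\sqrt m}+\frac{y_m}{\sqrt n},\qquad
y_m=\zeta_m+\frac{\sqrt n}{m}\Big\{\tfrac12\theta''(\gamma_0)[\xi_m,\xi_m]+o_{\mathbb P}(1)\Big\}.
$$
Substitute $u=\xi_m+\sqrt{m/n}\,b$ in the linearised form of (1). Then $\theta_m^\star\in S_m(t)$ if and only if
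$$
\mathcal T_m:=\min_{b\in\mathbb R^p}\Big\{\|\xi_m+\sqrt{m/n}\,b\|^2_{\hat\Sigma}+\|y_m-\hat Db\|^2_{\hat V^{-1}}\Big\}\le t .
$$
Put $\mathcal K(x)=\frac12(\theta''(\gamma_0)[x,x])_\perp$. Since the surface is curved, this quadratic map is not identically zero. It is therefore nonzero almost everywhere.

Suppose $\lambda<\infty$. The objective at $b=0$ is $O_{\mathbb P}(1)$ and $D$ is injective, so the minimiser is $O_{\mathbb P}(1)$. Hence $\mathcal T_m=\|\xi_m\|^2+\|(y_m)_\perp\|^2+o_{\mathbb P}(1)$. The coverage tends to
$$
\pi(\lambda)=\mathbb P\big(\|Z_1\|^2+\|Z_2+\lambda\mathcal K(Z_1)\|^2\le t_d\big),
$$
where $Z_1\in\mathbb R^p$ and $Z_2\in\mathbb R^{d-p}$ are independent standard normal vectors.

Clearly $\pi(0)=1-\alpha$. At any positive argument, a noncentral $\chi^2$ distribution function is positive and strictly decreasing in the noncentrality. Conditioning on $Z_1$ shows that $\pi$ is positive and strictly decreasing on $[0,\infty)$.

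Suppose $\lambda=\infty$. Dropping the first term of the objective gives
$$
(m^2/n)\,\mathcal T_m\ge\|\mathcal K(\xi_m)\|^2-o_{\mathbb P}(1).
$$
Thus $\mathcal T_m\to\infty$ in probability, and the coverage tends to zero.

Finally, if $n/m^2$ does not tend to zero, some subsequence has $\lambda\in(0,\infty]$, and honesty fails along it. ∎

## Appendix D: Smallest honest region: Proof of Theorem 2

In normalised coordinates,
$$
v_m=\omega_dt_d^{d/2}\,j_m,\qquad j_m=|\det D_1|\,m^{-p/2}n^{-(d-p)/2}.
$$

**Part 1.** Consider the map $(\gamma,e)\mapsto\hat\theta(\gamma)+(0,e)$, with $e\in\mathbb R^{d-p}$. By Lemma 1, it converges in $C^2$, in probability, to a map with derivative $\operatorname{diag}(D_1,\mathrm{Id})$ at $(\gamma_0,0)$. With probability tending to one, it thus has a local inverse with bounded second derivatives on a fixed neighbourhood of $\theta^\star$.

For $\gamma$ in a shrinking neighbourhood of $\gamma_0$ and bounded $v$, the inverse sends $\hat\theta(\gamma)+v/\sqrt n$ to
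$$
(\gamma,0)+n^{-1/2}\big\{(D_1^{-1}v_\parallel,\,v_\perp)+o_{\mathbb P}(1)\big\}.
$$
Define the chart $\Xi_m(h,z)=\hat\theta(\hat\gamma+h/\sqrt m)+(0,z)/\sqrt n$. On bounded sets it is injective with probability tending to one, and its absolute Jacobian is $(1+o_{\mathbb P}(1))j_m$. Since $m/n\to0$, uniformly for bounded $(u,v)$,
$$
\hat\theta(\hat\gamma+u/\sqrt m)+v/\sqrt n=\Xi_m\big(u+o_{\mathbb P}(1),\,v_\perp+o_{\mathbb P}(1)\big). \tag{6}
$$

By (6), $R_m(t_d)$ lies in the image under $\Xi_m$ of a ball of radius $\sqrt{t_d}+o_{\mathbb P}(1)$. Taking $v_\parallel=0$ in (1) shows that it contains the image of a ball of radius $\sqrt{t_d}-o_{\mathbb P}(1)$. This gives its volume.

By (2), (6) and Lemma 1, the chart coordinates of $\theta^\star_m$ are asymptotically standard normal in $\mathbb R^d$. This gives the coverage. By (6), the same limit holds conditionally on the data, in probability, for a draw from $\Pi_{\rm cut}$. This gives the posterior mass.

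**Part 2.** Restrict the local alternatives to $z_\parallel=0$. The restricted map $\Phi$ has derivative $\operatorname{diag}(D_1,\mathrm{Id})$ at $(\gamma_0,0)$. Hence, on any bounded set $B$, the restricted $\Theta_m$ is eventually injective, with absolute Jacobian $(1+o(1))j_m$. With $T_m=\Theta_m^{-1}(C_m)$,
$$
\operatorname{vol}C_m\ge(1+o(1))\,j_m\,|T_m\cap B|.
$$
Honesty gives the coverage hypothesis of Lemma 3. The information matrix of the restricted experiment can be made arbitrarily close to the identity by the choice of $f$. Lemma 3 with $k=d$ completes the proof. ∎

## Appendix E: Optimal convex shape: Proof of Theorem 3

Use coordinates in the basis $e_1,\dots,e_d$, with origin $\theta^\star$. All derivatives of $\theta_j$ of order below $k_j$ vanish at $\gamma_0$. For finite $k_j$, it follows that
$$
\theta_j(\gamma_0+h/\sqrt m)=m^{-k_j/2}\{A_j(h)+o(1)\} \tag{7}
$$
uniformly for bounded $h$, where $A_j$ is a homogeneous polynomial of degree $k_j$. If $k_j=\infty$, analyticity gives $\theta_j\equiv0$ near $\gamma_0$, and we set $A_j=0$.

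The polynomials $A_j$ with $k_j<\infty$ are linearly independent. Polynomials of different degrees cannot cancel. Among those of degree $k$, a vanishing combination gives a linear functional on $E_k/E_{k-1}$ that annihilates every derivative of order $k$. These derivatives span the quotient, so the functional is zero.

**Part 1.** Let $Y_m(h,z)$ have coordinates $\Theta_{m,j}(h,z)/\varepsilon_j$, and put $\lambda_{j,m}=m^{-k_j/2}/\varepsilon_j\in[0,1]$. By (5) and (7), uniformly on the cube of Lemma 2,
$$
Y_{m,j}(h,z)=\lambda_{j,m}A_j(h)+(1-\lambda_{j,m})z_j+o(1).
$$

We claim that there is $c_1>0$ with the following property for all large $m$. If $T$ occupies a fraction at least $\eta/2$ of the cube, then $Y_m(T)$ has width at least $c_1$ in every direction.

Suppose not. Along a subsequence there are such sets $T_m$, unit vectors $w_m$ and bounded numbers $b_m$ with $\sup_{T_m}|w_m^\top Y_m-b_m|\to0$. Pass to a further subsequence on which $w_m\to w$, $b_m\to b$ and $\lambda_{j,m}\to\lambda_j$. Consider the polynomial
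$$
\sum_jw_j\{\lambda_jA_j(h)+(1-\lambda_j)z_j\}-b .
$$
For every $\epsilon>0$, its absolute value is at most $\epsilon$ on a fraction at least $\eta/2$ of the cube. It therefore vanishes on a set of positive measure, and so vanishes identically.

The coefficient of $z_j$ gives $w_j(1-\lambda_j)=0$. Linear independence gives $w_j\lambda_j=0$ for finite $k_j$, and $\lambda_j=0$ for infinite $k_j$. Thus $w=0$, a contradiction. This proves the claim.

By John's ellipsoid theorem, a bounded convex set in $\mathbb R^d$ with all widths at least $c_1$ contains an open ball of radius $c_1/(2d)$. On the event in Lemma 2, the rescaled convex set $C_m$ contains $\operatorname{conv}Y_m(T)$ for some such $T$. It therefore contains a cube of fixed size. Undoing the scaling proves part 1.

**Part 2.** By Lemma 1, $\xi_m^\top\hat\Sigma\xi_m+\zeta_m^\top\hat V^{-1}\zeta_m$ converges in distribution to $\chi^2_{p+d}$. Honesty follows from (2).

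Under $\mathbb P_0$, Lemma 1 shows that every point of $R_m(t_{p+d})$ has the form $\theta(\gamma)+O_{\mathbb P}(n^{-1/2})$ with $\gamma=\gamma_0+O_{\mathbb P}(m^{-1/2})$, uniformly over the region. By (7), its $j$th coordinate is $O_{\mathbb P}(\varepsilon_j)$. These coordinate bounds pass to the convex hull. ∎

## Appendix F: Exact convex constant: Proof of Theorem 4

Put $M(h)=(h,h^2,\dots,h^d)$ and $\nu=d(d+1)/2$. Karlin and Shapley (1953) proved that
$$
\operatorname{vol}\operatorname{conv}M([0,1])=\beta_d:=\prod_{j=1}^d\frac{(j-1)!^2}{(2j-1)!}.
$$
Scaling the coordinates gives volume $\beta_dL^\nu$ for the interval $[0,L]$. We also use the fact that volume is uniformly continuous in Hausdorff distance on the convex subsets of a fixed ball.

**Lemma 4.** *Every bounded measurable $T\subset\mathbb R$ satisfies $\operatorname{vol}\operatorname{conv}M(T)\ge\beta_d|T|^\nu$.*

*Proof.* By inner regularity, we may take $T$ compact with $L=|T|>0$. The function $h\mapsto|T\cap(-\infty,h]|$ is nondecreasing and 1-Lipschitz, and it maps $T$ onto $[0,L]$. For each integer $q\ge d$, we can therefore choose $h_0<\dots<h_q$ in $T$ with
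$$
h_j-h_i\ge(j-i)L/q\qquad(i<j).
$$

The points $M(h_i)$ are the vertices of a cyclic polytope. Its facets are simplices whose index sets do not depend on the increasing sequence $(h_i)$, by Gale's evenness condition (Ziegler, 1995, Theorem 0.7). Joining $M(h_0)$ to each facet that does not contain it gives a triangulation. The index sets of this triangulation also do not depend on $(h_i)$.

The simplex with indices $i_0<\dots<i_d$ has volume $\prod_{a<b}(h_{i_b}-h_{i_a})/d!$. This is at least the corresponding volume for the points $iL/q$. Sum over the triangulation and let $q\to\infty$. ∎

**Part 1.** Use the basis $m^{-j/2}\theta^{(j)}(\gamma_0)/j!$, $j=1,\dots,d$, with origin $\theta^\star$. Its absolute determinant is $|W|m^{-\nu/2}/\prod_jj!$, and the map to these coordinates has norm $O(m^{d/2})$. By Taylor's theorem, $\theta(\gamma_0+h/\sqrt m)$ has coordinates $M(h)+O(m^{-1/2})$, uniformly for bounded $h$.

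Let $T_m=\{h:\theta(\gamma_0+h/\sqrt m)\in C_m\}$. For bounded $B$, convexity and Lemma 4 give
$$
\operatorname{vol}C_m\ge\frac{|W|\,m^{-\nu/2}}{\prod_jj!}\big\{\beta_d|T_m\cap B|^\nu-o(1)\big\},
$$
where the $o(1)$ term is deterministic.

Apply Lemma 3 to $\mathbb P_{h,0}$, which has information $\Sigma$ and keeps $G$ fixed. For suitable $B$ and $h_m\in B$, the lower limit of $\mathbb E|T_m\cap B|$ is at least $2\sqrt{t_1/\Sigma}$, less an arbitrarily small amount. Jensen's inequality for $x\mapsto x^\nu$ gives the result.

**Part 2.** The radius $(nm^d)^{-1/4}$ is of larger order than $n^{-1/2}$ and of smaller order than $m^{-d/2}$. The first fact gives honesty, by (2) and Lemma 1.

Let $\gamma_-$ be the left endpoint of the interval for $\gamma$, and let $\hat L=2\sqrt{t_1/(m\hat\Sigma)}$ be its length. Use the basis $\hat L^j\hat\theta^{(j)}(\gamma_-)/j!$ with origin $\hat\theta(\gamma_-)$. By Lemma 1, its absolute determinant is $(|W|+o_{\mathbb P}(1))\hat L^\nu/\prod_jj!$, and the coordinate map has norm $O_{\mathbb P}(m^{d/2})$.

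In these coordinates, both the Taylor remainder and the added ball have size $o_{\mathbb P}(1)$. The region therefore converges in Hausdorff distance to $\operatorname{conv}M([0,1])$, which has volume $\beta_d$. ∎

## Appendix G: Unions of convex sets: Proof of Theorem 5

Put $b=1/(K\sqrt m)$. Use the basis $\theta^{(j)}(\gamma_0)/j!$, and construct $\Phi$ in these coordinates.

**Part 1.** Replace the convex pieces by their closures, which does not change the volume of their union. Let
$$
T=\big\{(\gamma,z):\ |\gamma-\gamma_0|\le\delta/\sqrt m,\ z\in[-\delta,\delta]^d,\ \Phi(\gamma,z/\sqrt n)\in C_m\big\}.
$$
On the event in Lemma 2, $|T|\ge c_0m^{-1/2}$ for a constant $c_0>0$. The rest of the argument is deterministic and holds for large $m$.

Let $\Lambda\ge1$ be a constant, to be fixed in Step 3. Let $k$ be the largest $j\in\{2,\dots,d\}$ with $b^j\ge\Lambda n^{-1/2}$, and let $k=1$ if there is none. Put $\nu_k=k(k+1)/2$. It suffices to prove
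$$
\operatorname{vol}C_m\ge c\,m^{-1/2}\,b^{\nu_k-1}\,n^{-(d-k)/2}, \tag{8}
$$
because the right side is at least $c(1+\Lambda)^{-d}v_m(K)$.

*Step 1: the case $k=1$.* By Fubini's theorem, some section of $T$ at fixed $z_1$ has measure at least $c_0m^{-1/2}$. The derivative of $\Phi(\gamma,e)$ with respect to $\gamma$ and the last $d-1$ coordinates of $e$ is close to the identity. Hence $(\gamma,z_2,\dots,z_d)\mapsto\Phi(\gamma,z/\sqrt n)$ is injective, with Jacobian of order $n^{-(d-1)/2}$. This gives (8).

From now on, assume $k\ge2$.

*Step 2: separated points in one piece.* Let $T_i\subseteq T$ be the part mapped into the $i$th piece, and let $H_i\subseteq C_m$ be the convex hull of its image. Discard every $i$ with $|T_i|<c_0b/2$. The remaining sets have a union of measure at least $c_0m^{-1/2}/2$.

Fix a remaining $i$. Let $a(\gamma)\le1$ be the measure of the section of $T_i$ at $\gamma$. We have $\int_0^1|\{a>u\}|\,du\ge c_0b/2$ and $\int_0^1u^{-1/2}du=2$. Hence some $u\in(0,1)$ satisfies
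$$
L:=|\{a>u\}|\ge\frac{c_0b}{4\sqrt u}. \tag{9}
$$

Let $\Delta_i\ge L$ be the diameter of the projection of $T_i$ on the $\gamma$ axis. Choose $g_0\in\{a>u\}$, and choose $g_1$ in that projection with $|g_1-g_0|\ge\Delta_i/3$. Then choose $g_2,\dots,g_k\in\{a>u\}$ in turn, each at distance at least $L/(3d)$ from all earlier points. This is possible because the earlier points exclude a set of measure at most $2L/3$. We obtain
$$
\prod_{j<l}|g_j-g_l|\ge c\,\Delta_iL^{\nu_k-1}. \tag{10}
$$
By (9), every gap is also at least $cb$.

*Step 3: volume of one piece.* Let $\mathrm{pr}$ denote projection on the first $k$ coordinates. The image of the section at $g_0$ has volume at least $cu\,n^{-d/2}$ and diameter $O(n^{-1/2})$. By Fubini's theorem, its intersection with some fibre $\{\mathrm{pr}=y_0\}$ has $(d-k)$-dimensional volume at least $cu\,n^{-(d-k)/2}$. When $k=d$, the fibre is a point and has volume one.

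For $j=1,\dots,k$, choose a point in the image of the section at $g_j$, and let $y_j$ be its projection. Join these $k$ points to the fibre just found. Applying the formula for the volume of a pyramid $k$ times gives
$$
\operatorname{vol}H_i\ge c\,u\,n^{-(d-k)/2}\,\big|\det(y_1-y_0,\dots,y_k-y_0)\big|. \tag{11}
$$
Newton's interpolation formula expresses this determinant through divided differences:
$$
\big|\det(y_1-y_0,\dots,y_k-y_0)\big|=\prod_{j<l}|g_j-g_l|\cdot\big|\det\big(y[g_0,g_1],\dots,y[g_0,\dots,g_k]\big)\big|.
$$

The $l$th divided difference of $\mathrm{pr}\,\theta(\cdot)$ is an average of $\mathrm{pr}\,\theta^{(l)}/l!$ over points near $\gamma_0$. It therefore tends uniformly to the $l$th unit vector.

By (5), $y_j=\mathrm{pr}\,\theta(g_j)+O(n^{-1/2})$ for $j=0,\dots,k$. Since all gaps are at least $cb$, these errors change the $l$th divided difference by $O(n^{-1/2}b^{-l})=O(1/\Lambda)$. The implied constant does not depend on $\Lambda$. Fix $\Lambda$ large enough that the last determinant is at least $1/2$.

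Combining (9)–(11), and using $\nu_k-1\ge2$ and $u<1$, gives
$$
\operatorname{vol}H_i\ge c\,\Delta_i\,uL^{\nu_k-1}n^{-(d-k)/2}\ge c'\,\Delta_i\,b^{\nu_k-1}n^{-(d-k)/2}. \tag{12}
$$

*Step 4: disjoint pieces.* Let $\mathcal J_i$ be the interval obtained by projecting $H_i$ on the first coordinate axis. Since $\partial_\gamma\Phi_1\to1$ uniformly and $n^{-1/2}\le b\le C\Delta_i$, we have $|\mathcal J_i|\le C'\Delta_i$.

By Fubini's theorem, some section of the remaining union $\bigcup_iT_i$ at fixed $z$ has length at least $cm^{-1/2}$. Its image under $\Phi_1$ lies in $\bigcup_i\mathcal J_i$, so this union also has length at least $c'm^{-1/2}$.

By the finite Vitali lemma, some pairwise disjoint subfamily of the $\mathcal J_i$ has total length at least one third of the length of the union. The corresponding sets $H_i$ are disjoint subsets of $C_m$. Summing (12) over them proves (8).

**Part 2.** We may assume $K\le\lceil\sqrt{n/m}\rceil$, since reducing $K$ to that value does not change the order of $v_m(K)$. Then $n^{-1/2}=O(b)$.

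In the definition (1) of $R_m(t_d)$, divide the range of $u$ into $K$ equal intervals. Take the convex hull of the part of the region arising from each interval. The union contains $R_m(t_d)$, so it is honest by Theorem 2.

For one such part, let $g$ be an endpoint of its interval of $\gamma$ values, and use the basis $\hat\theta^{(j)}(g)/j!$. By Lemma 1, these bases converge uniformly to a fixed nonsingular basis. By Taylor's theorem, the part lies in a box with sides $O_{\mathbb P}(b^j+n^{-1/2})$, $j=1,\dots,d$, uniformly over the parts. The total volume is therefore
$$
O_{\mathbb P}\Big(Kb\prod_{j=2}^d(b^j+n^{-1/2})\Big)=O_{\mathbb P}(v_m(K)).
$$

Finally, $v_m(K)$ has order $m^{-1/2}n^{-(d-1)/2}$ exactly when $(K\sqrt m)^{-2}=O(n^{-1/2})$. This is the condition $K\gtrsim(n/m^2)^{1/4}$. ∎
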